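# The Exact Worst-Case Convergence Threshold of Gaussian Belief Propagation with Independent Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Gaussian belief propagation (BP) for weighted least-squares (WLS) state estimation on finite networks with vector states, pairwise measurements and positive definite self information. At every step, each node uses messages whose ages are drawn independently from a law $p$ on $\{1,\dots,T\}$. Ordinary synchronous BP is the case $T=1$. For every such law we give an explicit threshold $\gamma^*(p)$ on the local signal-to-noise ratio. Below it, the estimates converge exponentially to the WLS estimate, in mean square and almost surely. The mean-square bound does not depend on the graph or on the state dimensions. Above it, there is a network on which the mean-square error is unbounded. The threshold is $1+\sqrt2$ for synchronous BP, and its largest value over laws with delays at most $T$ is $(32/\pi^4+o(1))\ln^2T$. A parameter-free rule with slowly growing delays gives convergence at every signal-to-noise ratio.

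## I. INTRODUCTION

Belief propagation (BP) computes marginal distributions by passing messages along the edges of a graph [1]. It is a standard tool in decoding, computer vision and distributed estimation. On an acyclic graph it stops after finitely many steps with the exact answer. On a cyclic graph it may fail to converge, although in Gaussian models its means are exact when it does converge [2].

For scalar variables, convergence follows from diagonal dominance [2], walk-summability [3] or a convex decomposition [4]. Vector variables are harder. Sui, Marelli and Fu [5] considered weighted least-squares (WLS) estimation from self and neighbour measurements. They obtained exponential convergence of the synchronous algorithm under an explicit condition on the degrees and the measurement matrices.

Du et al. [6], [7] then showed that the information matrices converge without such a condition, and that the means converge exactly when a certain spectral radius is less than one. Marelli et al. [8] gave a local sufficient test on the limiting messages. Yang, Zhang and Fu [9] proved convergence for scalar states and left the vector case open. Li and Wu [10] analysed several asynchronous schedules, including random ones. More recently, Watanabe [11] studied the fixed points of the scalar and block covariance equations.

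For vector states on general graphs, this work leaves two gaps:

- Explicit conditions such as that of [5] require weak coupling, and come without matching examples of divergence.
- The exact conditions test one network at a time, through a matrix as large as the network. They do not say which networks a given pattern of delays can handle.

We address both gaps in the model of [5]. Let $\gamma$ bound the ratio of neighbour information to self information at each node. Let the ages of the messages be independent, with a finitely supported law $p$ and generating function $\phi$. Our main result, Theorems 2 and 3, is that the worst-case threshold for mean-square convergence is

$$
\gamma^*(p)=\left[\max_{|\zeta|=1}\frac{|1-\phi(\zeta)|+|1+\phi(\zeta)|}{2}-1\right]^{-1}. \tag{1}
$$

The worst case is taken over all finite graphs and all state dimensions. The boundary case $\gamma=\gamma^*(p)$ is not decided.

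The synchronous case already covers every network that satisfies the condition of [5] and has a node of degree at least three (Remark 1). Moreover, $\gamma^*(p)$ can be made arbitrarily large (Theorem 4). The update formulas are unchanged throughout, and no message is damped, averaged or reweighted.

Several ideas come from elsewhere. Spread-out delays and random updates are known to stabilize other systems [12]–[14]. Our energy argument is in the spirit of wave variables [15], Lions' analysis of nonoverlapping Schwarz methods [16] and integral quadratic constraints [17]. The link between multistep iterations and conformal maps is classical [18]. The new step is an energy identity for BP that accounts for the random fluctuations of the delays at no cost in the threshold.

## II. PROBLEM FORMULATION

Consider a finite simple undirected graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. Node $i$ has a state $x_i\in\mathbb R^{n_i}$ and the measurements

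$$
h_i=H_ix_i+\omega_i,\qquad h_{i,j}=H_{i,j}x_i+H_{j,i}x_j+\omega_{i,j},\quad j\in\mathcal N_i .
$$

Here $h_{i,j}=h_{j,i}$. The noises are independent centred Gaussian vectors with covariances $W_i>0$ and $W_{i,j}>0$. As in [5], we assume the regularity condition

$$
\Omega_i:=H_i^TW_i^{-1}H_i>0\quad\text{for all } i .
$$

Multiplying each neighbour measurement by $W_{i,j}^{-1/2}$ changes none of the estimates, so we take $W_{i,j}=I$. We write $\beta_i=H_i^TW_i^{-1}h_i$.

*Definition 1:* A network has signal-to-noise ratio (SNR) at most $\gamma>0$ if

$$
\sum_{j\in\mathcal N_i}H_{i,j}^TH_{i,j}\le\gamma\,\Omega_i\quad\text{for all } i. \tag{2}
$$

Every network satisfies (2) for some $\gamma$. In the following algorithm, the message $(\mu_{i,j},V_{i,j})$ is the mean and covariance of $H_{i,j}x_i$ under the BP message from variable $i$ to factor $(i,j)$.

**Algorithm 1** Gaussian BP with delays

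1) **Initialization:** For $N\le0$, set $\mu_{i,j}(N)=H_{i,j}\Omega_i^{-1}\beta_i$ and $V_{i,j}(N)=H_{i,j}\Omega_i^{-1}H_{i,j}^T$.

2) **Main loop:** At step $N=1,2,\dots$, each node $i$ does the following.

2.1) For each $j\in\mathcal N_i$, it reads the message of age $\tau_{i,j}(N)\ge1$:
$$
(\mu'_{i,j},V'_{i,j})=(\mu_{j,i},V_{j,i})\big(N-\tau_{i,j}(N)\big).
$$

2.2) It computes $\hat x_i(N)=Q_i^{-1}\alpha_i$, where
$$
Q_i=\Omega_i+\sum_{k\in\mathcal N_i}H_{i,k}^T(I+V'_{i,k})^{-1}H_{i,k},\qquad
\alpha_i=\beta_i+\sum_{k\in\mathcal N_i}H_{i,k}^T(I+V'_{i,k})^{-1}(h_{i,k}-\mu'_{i,k}).
$$

2.3) With $Q_{i\to j}$ and $\alpha_{i\to j}$ given by the same sums without the term $k=j$, it sends
$$
\mu_{i,j}(N)=H_{i,j}Q_{i\to j}^{-1}\alpha_{i\to j},\qquad V_{i,j}(N)=H_{i,j}Q_{i\to j}^{-1}H_{i,j}^T .
$$

If all delays equal $1$, this is the algorithm of [5]. Unless stated otherwise, the $\tau_{i,j}(N)$ are independent over ordered pairs and steps, with a common law $p$ on $\{1,\dots,T\}$. We put $\phi(\zeta)=\sum_kp_k\zeta^k$. The measurements are fixed, and $\mathbb E$ is the expectation over the delays.

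Let $x^*$ be the WLS estimate, with residuals $r^*_{i,j}=H_{i,j}x_i^*+H_{j,i}x_j^*-h_{i,j}$. It is characterized by

$$
\Omega_ix_i^*-\beta_i+\sum_{j\in\mathcal N_i}H_{i,j}^Tr_{i,j}^*=0\quad\text{for all } i. \tag{3}
$$

Set $e_i(N)=\hat x_i(N)-x_i^*$, and define

$$
\mathrm{MSE}(N)=\mathbb E\sum_ie_i(N)^T\Omega_ie_i(N),\qquad \Theta=\sum_{\text{edges }\{i,j\}}\|r^*_{i,j}\|^2 .
$$

Our goal is to decide when $\mathrm{MSE}(N)\to0$.

## III. CONVERSION INTO AN ENERGY INEQUALITY

In Section III-A we remove the measurements from the iteration. In Section III-B we turn the resulting equations into a quadratic inequality at each node.

*Notation 1:* We fix $\gamma$ satisfying (2), and put

$$
a=1+\frac1\gamma,\qquad b=\sqrt{a^2-1},\qquad \rho=\frac{\gamma}{1+\gamma}.
$$

Dropping the index $j$ means stacking over $j\in\mathcal N_i$, block diagonally in the case of $V_i$ and $V_i'$. Dropping both indices means stacking over all ordered pairs. A prime marks the copy that is read, so that $m'_{i,j}(N)=m_{j,i}(N-\tau_{i,j}(N))$.

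Let $K_i$ be the matrix with blocks $H_{i,j}\Omega_i^{-1}H_{i,k}^T$, for $j,k\in\mathcal N_i$. By (2) and $Q_{i\to j}\ge\Omega_i$,

$$
0\le K_i\le\gamma I,\qquad 0\le V_{i,j}(N)\le\gamma I. \tag{4}
$$

### A. Conversion of the messages into errors

Define the message errors

$$
m_{i,j}(N)=\mu_{i,j}(N)-H_{i,j}x_i^*-V_{i,j}(N)r_{i,j}^* .
$$

For $N\ge1$, also let $z_{i,j}=H_{i,j}e_i$ and $r_{i,j}=(I+V'_{i,j})^{-1}(z_{i,j}+m'_{i,j})$.

*Lemma 1:* For $N\le0$ we have $m_i(N)=(K_i-V_i(0))r_i^*$. At each step $N\ge1$,

$$
z_i=-K_ir_i,\qquad m_i=z_i+V_ir_i,\qquad m_i'=(I+V_i')r_i-z_i . \tag{5}
$$

Consequently,

$$
\|m(0)\|^2\le2\gamma^2\Theta,\qquad \|m(N)\|\le\gamma\|m'(N)\|,\qquad \sum_ie_i^T\Omega_ie_i\le\|m'(N)\|^2. \tag{6}
$$

*Proof:* The first claim follows from (3) and the initialization. For $N\ge1$,
$$
h_{i,k}-\mu'_{i,k}=H_{i,k}x_i^*-(I+V'_{i,k})r^*_{i,k}-m'_{i,k}.
$$
Put $y_k=H_{i,k}^T(I+V'_{i,k})^{-1}m'_{i,k}$. Using (3), we obtain
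$$
Q_ie_i=-\sum_ky_k,\qquad m_{i,j}=-H_{i,j}Q_{i\to j}^{-1}\sum_{k\ne j}y_k .
$$
The first equation reads $\Omega_ie_i+\sum_kH_{i,k}^Tr_{i,k}=0$, which gives $z_i=-K_ir_i$. It also reads $Q_{i\to j}e_i+H_{i,j}^Tr_{i,j}=-\sum_{k\ne j}y_k$, which gives $m_{i,j}=z_{i,j}+V_{i,j}r_{i,j}$. The last equation in (5) is the definition of $r_i$.

By (5), $m_i'=(I+V_i'+K_i)r_i$ and $m_i=(V_i-K_i)r_i$. Hence $\|r_i\|\le\|m_i'\|$, while $\|V_i-K_i\|\le\gamma$ by (4). Finally, $e_i^T\Omega_ie_i=r_i^TK_ir_i\le r_i^Tm_i'$. These facts give (6). ∎

### B. Conversion of the errors into energies

For matrices $0\le V,V'\le\gamma I$ and vectors $m,m'$, put $S=I+V+V'$ and

$$
\Phi_{V,V'}(m,m')=\Big\|r+\frac2\gamma z\Big\|^2-\|r\|^2,\qquad r=S^{-1}(m+m'),\quad z=m-Vr .
$$

With the arguments $(V_{i,j},V'_{i,j},m_{i,j},m'_{i,j})$, equations (5) show that $r=r_{i,j}$ and $z=z_{i,j}$. Since $z_i=-K_ir_i$ and $\|I-2K_i/\gamma\|\le1$, every node satisfies

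$$
\sum_{j\in\mathcal N_i}\Phi_{V_{i,j},V'_{i,j}}(m_{i,j},m'_{i,j})\le0 \tag{7}
$$

at every step, whatever the delays are.

We now change variables in $\Phi$. Let

$$
u=S^{-1}m,\qquad v=\frac{I+2V'}{\gamma}\,u,\qquad f=\frac{v+bu}{\sqrt2},\qquad g=\frac{v-bu}{\sqrt2}, \tag{8}
$$

$$
\mathcal E=\|f\|^2+\|g\|^2,\qquad \mathcal D=\frac ab\big(\|f\|^2-\|g\|^2\big)-\mathcal E .
$$

Define $u',v',f',g',\mathcal E',\mathcal D'$ by interchanging $(m,V)$ with $(m',V')$.

*Lemma 2:* We have

$$
\Phi_{V,V'}(m,m')=2\mathcal E+\mathcal D-\mathcal D'-2\Big(1+\frac ab\Big)\langle f,g'\rangle-2\Big(1-\frac ab\Big)\langle g,f'\rangle , \tag{9}
$$

$$
0\le\mathcal D\le\Big(\frac ab-1\Big)\mathcal E . \tag{10}
$$

Moreover, $\mathcal E$ lies between two positive multiples of $\|m\|^2$, with factors depending only on $\gamma$.

*Proof:* We have $r=u+u'$ and $z=(I+V')u-Vu'$. Hence $r+2z/\gamma=a(u+u')+v-v'$, and
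$$
\Phi=b^2\|u+u'\|^2+\|v-v'\|^2+2a\langle u+u',v-v'\rangle .
$$
Equation (9) follows by expanding this expression and using
$$
\mathcal E=\|v\|^2+b^2\|u\|^2,\qquad \mathcal D=2a\langle u,v\rangle-\mathcal E,
$$
$$
\langle f,g'\rangle+\langle g,f'\rangle=\langle v,v'\rangle-b^2\langle u,u'\rangle,\qquad
\langle g,f'\rangle-\langle f,g'\rangle=b\big(\langle v,u'\rangle-\langle u,v'\rangle\big).
$$
Next, $\mathcal D=\|u\|^2-\|v-au\|^2$ and $v-au=(2V'/\gamma-I)u$. So $\mathcal D\ge0$. The upper bound in (10) is immediate from the definition. The last claim follows from $I\le S\le(1+2\gamma)I$ and $\|v\|\le(a+1)\|u\|$. ∎

## IV. CONVERGENCE CONDITION FOR BP

Section IV-A treats the information matrices, and Section IV-B treats the estimates.

*Definition 2:* For a delay law $p$, let

$$
\kappa(\gamma,p)=\max_{|\zeta|=1}\sqrt{\frac{(\operatorname{Re}\phi(\zeta))^2}{a^2}+\frac{(\operatorname{Im}\phi(\zeta))^2}{b^2}} .
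$$

The ellipse with semi-axes $a$ and $b$ has foci $\pm1$. It bounds the set

$$
E_\gamma=\{c\in\mathbb C:|1-c|+|1+c|\le2a\}.
$$

Therefore $\kappa(\gamma,p)<1$ if and only if $\gamma<\gamma^*(p)$, and $\kappa(\gamma,p)>1$ if and only if $\gamma>\gamma^*(p)$. The number (1) is finite, because $\phi$ is not real on the whole unit circle.

### A. Convergence of the information matrix

Convergence of the information matrices is known [6]–[8]. We need a version that is uniform over networks and delays, and we obtain it by the order argument of [6].

Suppose that the delays at step $N$ are at most $T_N$, and are otherwise arbitrary. Let $\ell(N)=0$ for $N\le0$, and
$$
\ell(N)=1+\min_{1\le k\le T_N}\ell(N-k)\quad\text{for } N\ge1.
$$
If $T_N=T$, then $\ell(N)=\lceil N/T\rceil$ for $N\ge1$. If $N-T_N\to\infty$, then $\ell(N)\to\infty$.

*Theorem 1:* There are matrices $0\le\bar V_{i,j}\le\gamma I$ and $\bar Q_i>0$, independent of the delays, such that for $N\ge1$

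$$
\|V_{i,j}(N)-\bar V_{i,j}\|\le\gamma(1+\gamma)\rho^{\ell(N)},\qquad
\frac{\bar Q_i}{1+\gamma\rho^{\ell(N)-1}}\le Q_i(N)\le\big(1+\gamma\rho^{\ell(N)-1}\big)\bar Q_i .
$$

*Proof:* Call two matrices $0\le V,\tilde V\le\gamma I$ *$s$-close* if $I+V\le(1+s)(I+\tilde V)$ and $I+\tilde V\le(1+s)(I+V)$. Any two such matrices are $\gamma$-close. If they are $s$-close, then $\|V-\tilde V\|\le(1+\gamma)s$.

Apply one update to two families of inputs that are $s$-close. The two values of $Q_{i\to j}$ are within a factor $1+s$ of each other, and so are the two values of $Q_i$. Thus the outputs satisfy $V\le(1+s)\tilde V$. Since $\tilde V\le\rho(I+\tilde V)$, we get
$$
I+V\le(1+\rho s)(I+\tilde V).
$$
By symmetry, the outputs are $\rho s$-close.

Hence the synchronous iterates form a Cauchy sequence, whose limit $\bar V$ is a fixed point. By induction, $V_{i,j}(N)$ is $\gamma\rho^{\ell(N)}$-close to $\bar V_{i,j}$. Both claims follow, with $\bar Q_i$ computed from $\bar V$. ∎

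### B. Convergence condition for the estimate

The idea is to sum (7) over all nodes and steps, and then take expectations. A random delay does not change the expected total of a quadratic quantity, so $\mathcal D$ and $\mathcal D'$ cancel in (9). The remaining terms pair the message from $i$ to $j$ with the message that $i$ reads from $j$. BP never uses the second to compute the first. These terms therefore see the delay only through its law, and can be bounded by Fourier analysis.

*Lemma 3:* Let $0<\bar\kappa<1$ and $\nu=(1-\bar\kappa)b/a$. There are $\delta,C>0$, depending only on $\gamma$ and $\bar\kappa$, with the following property. Let $0\le N_0<N_1$, and suppose that:

- at steps $N_0<N\le N_1$ the delays are independent of each other and of the past, with a law $p$ on $\{1,\dots,T\}$ such that $\kappa(\gamma,p)\le\bar\kappa$;
- $\|V_{i,j}(N)-\bar V_{i,j}\|\le\delta$ for all pairs, all $N_0-T<N\le N_1$ and all outcomes.

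Then

$$
\sum_{N=N_0+1}^{N_1}(1+\nu)^{(N-N_0)/T}\,\mathbb E\|m(N)\|^2\le C\sum_{N=N_0-T+1}^{N_0}\mathbb E\|m(N)\|^2 . \tag{11}
$$

*Proof:* Shift time so that $N_0=0$, and let $\lambda=(1+\nu)^{1/(2T)}$. Then

$$
\phi(\lambda^2)\le1+\nu<2,\qquad \phi(\lambda)\le1+\nu/2 . \tag{12}
$$

Define $f_{i,j}(N)$ and $g_{i,j}(N)$ by (8), with $m=m_{i,j}(N)$ and $(V,V')=(\bar V_{i,j},\bar V_{j,i})$. The matrix $S$ is the same for $(i,j)$ and $(j,i)$. So the primed variables in (9) are exactly the delayed copies of $f_{j,i}$ and $g_{j,i}$.

Let $\mathcal E(N)$, $\mathcal D(N)$, $\mathcal D'(N)$ and $\bar\Phi(N)$ be the sums over all ordered pairs of the corresponding quantities in (9). Put
$$
X=\sum_{N=1}^{N_1}\lambda^{2N}\mathbb E\,\mathcal E(N),\qquad X_0=\sum_{N=1-T}^{0}\mathbb E\,\mathcal E(N).
$$
The constants $C_1,C_2,\dots$ below depend only on $\gamma$.

*Step 1: upper bound.* The matrix of the quadratic form $\Phi_{V,V'}$ is built from $V$ and $S^{-1}$ by sums and products, and $\|S^{-1}\|\le1$. It is therefore Lipschitz in $(V,V')$, with a constant depending only on $\gamma$. By (7),
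$$
\bar\Phi(N)\le C_1\delta\big(\|m(N)\|^2+\|m'(N)\|^2\big).
$$
Also $\mathbb E\|m'(N)\|^2=\sum_kp_k\mathbb E\|m(N-k)\|^2$. Using (12) and Lemma 2,

$$
\sum_{N=1}^{N_1}\lambda^{2N}\mathbb E\,\bar\Phi(N)\le C_2\delta\,(X+X_0). \tag{13}
$$

*Step 2: the terms $\mathcal D-\mathcal D'$.* We have $\mathbb E\,\mathcal D'(N)=\sum_kp_k\mathbb E\,\mathcal D(N-k)$. By (10) and (12),

$$
\sum_{N=1}^{N_1}\lambda^{2N}\mathbb E\big[\mathcal D(N)-\mathcal D'(N)\big]\ge-\nu\Big(\frac ab-1\Big)X-C_3X_0 . \tag{14}
$$

*Step 3: the cross terms.* The vector $m_{i,j}(N)$ is a function of the earlier delays and of the $\tau_{i,k}(N)$ with $k\ne j$. Hence $\tau_{i,j}(N)$ is independent of the pair formed by $m_{i,j}(N)$ and the past. Let $\Pi$ be the orthogonal involution that exchanges the blocks $(i,j)$ and $(j,i)$. Then
$$
\mathbb E\langle f(N),g'(N)\rangle=\sum_kp_k\,\mathbb E\langle f(N),\Pi g(N-k)\rangle ,
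$$
and the same holds with $f$ and $g$ interchanged.

We work in the Hilbert space of square-summable two-sided sequences of random vectors. Let $F(N)=\lambda^Nf(N)$ and $G(N)=\lambda^Ng(N)$ for $1\le N\le N_1$, and let both vanish elsewhere. Let $P$ be convolution with the sequence $(p_k\lambda^k)$.

Consider the last two terms of (9), summed with weights $\lambda^{2N}$ and averaged. Messages with time index at most $0$ contribute at most $C_4\sqrt{XX_0}$ in absolute value, because $\|P\|\le2$. The rest equals
$$
-2\Big(1+\frac ab\Big)\langle F,\Pi PG\rangle-2\Big(1-\frac ab\Big)\langle G,\Pi PF\rangle=-4a\langle F,\Pi LG\rangle,
$$
where
$$
L=\frac{P+P^*}{2a}+\frac{P-P^*}{2b}.
$$

The operator $L$ is a convolution with symbol $\operatorname{Re}\phi(\lambda\zeta)/a+\mathrm i\operatorname{Im}\phi(\lambda\zeta)/b$, for $|\zeta|=1$. Since $|\phi(\lambda\zeta)-\phi(\zeta)|\le\phi(\lambda)-1$ and $b<a$, we obtain
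$$
\|L\|\le\bar\kappa+\frac{\nu}{2b}.
$$

Now $\|F\|^2+\|G\|^2=X$, and $\mathcal D\ge0$ gives $\|F\|^2-\|G\|^2\ge(b/a)X$. Therefore
$$
4\|F\|^2\|G\|^2\le\Big(1-\frac{b^2}{a^2}\Big)X^2=\frac{X^2}{a^2},
$$
and so

$$
4a\,|\langle F,\Pi LG\rangle|\le\Big(2\bar\kappa+\frac\nu b\Big)X . \tag{15}
$$

*Step 4: conclusion.* By the choice of $\nu$,
$$
2-\nu\Big(\frac ab-1\Big)-2\bar\kappa-\frac\nu b=\nu+(1-\bar\kappa)\Big(1-\frac1a\Big)\ge\nu .
$$
Combining (9) and (13)–(15),
$$
\nu X\le C_2\delta(X+X_0)+C_3X_0+C_4\sqrt{XX_0}.
$$
Take $\delta=\nu/(2C_2)$. Then $X$ is at most a multiple of $X_0$ that depends only on $\gamma$ and $\bar\kappa$. The last claim of Lemma 2 gives (11). ∎

We can now state the main convergence result.

*Theorem 2:* Let $p$ be a law on $\{1,\dots,T\}$, and let $\gamma<\gamma^*(p)$. Write $\kappa=\kappa(\gamma,p)<1$. There is a constant $C$, depending only on $\gamma$, $p$ and $T$, such that on every network with SNR at most $\gamma$, and for all measurements,

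$$
\mathrm{MSE}(N)\le C\,\Theta\left(1+(1-\kappa)\frac{\sqrt{1+2\gamma}}{1+\gamma}\right)^{-N/T}.
$$

Moreover, $\hat x_i(N)\to x_i^*$ exponentially fast, almost surely.

*Proof:* Take $\bar\kappa=\kappa$ in Lemma 3, and note that $b/a=\sqrt{1+2\gamma}/(1+\gamma)$. Choose an integer $l\ge1$ with $\gamma(1+\gamma)\rho^l\le\delta$, and put $N_0=lT$. By Theorem 1, Lemma 3 applies for every $N_1>N_0$.

By (6), $\mathbb E\|m(N)\|^2\le2\gamma^2\max\{1,\gamma\}^{2N_0}\Theta$ for $N\le N_0$. Hence (11) bounds $\mathbb E\|m(N)\|^2$ by a constant times $\Theta(1+\nu)^{-N/T}$. The estimate follows, since by (6)
$$
\mathrm{MSE}(N)\le\sum_kp_k\mathbb E\|m(N-k)\|^2 .
$$
Finally, $\sum_N(1+\nu)^{N/(2T)}\sum_ie_i(N)^T\Omega_ie_i(N)$ has finite expectation, so it is almost surely finite. ∎

*Remark 1:* For $T=1$, the maximum in (1) is attained at $\zeta=\mathrm i$, and $\gamma^*=1+\sqrt2$. Since $|\phi|\le1$ on the unit circle, every law has $\gamma^*(p)\ge1+\sqrt2$.

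In the notation of [5], let $q=(\bar u+1)\bar h^2\bar r/(\underline h^2\underline r)$, where $\bar u+1$ is the maximum degree. The network has SNR at most $q$, and the condition of [5, Corollary 2] implies
$$
\bar u^2\lambda_1=\bar u^2\,\frac{q}{1+q}\cdot\frac{q}{\bar u+1+q}<1 .
$$
If $\bar u\ge2$ and $q\ge2$, the left side is at least $16/15$. So for $\bar u\ge2$ that condition forces $q<2$, and Theorem 2 applies for every delay law. The case $\bar u\le1$ consists of paths and cycles, for which see [6], [8].

The bound on the SNR can be removed by letting the delays spread over many scales. The *harmonic law* on $\{1,\dots,T\}$ is $p_k=1/(k\,s_T)$, where $s_T=\sum_{k\le T}1/k$.

*Corollary 1:* Suppose that the delays are independent, and that those at step $N$ have the harmonic law on $\{1,\dots,\lceil N^{1/3}\rceil\}$. Then, on every network satisfying the regularity condition, $Q_i(N)\to\bar Q_i$, and $\hat x_i(N)\to x_i^*$ almost surely. Moreover,
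$$
\mathrm{MSE}(N)\le C\,\Theta\,e^{-cN^{2/3}},
$$
where $C,c>0$ depend only on an SNR bound $\gamma$.

*Proof:* For $0<\theta\le\pi$ we have $|\sum_{k\le T}k^{-1}\sin k\theta|\le1+\pi$. Indeed, the terms with $k\le1/\theta$ contribute at most $1$, and summation by parts bounds the others by $\theta/\sin(\theta/2)\le\pi$. So the harmonic law satisfies
$$
\kappa^2\le\frac1{a^2}+\frac{(1+\pi)^2}{b^2s_T^2}.
$$
For large $T$, this gives $\kappa\le\bar\kappa:=(1+1/a)/2<1$.

The law is constant on each interval $(T-1)^3<N\le T^3$. By Theorem 1, the information matrices converge, and Lemma 3 applies on this interval for all $T\ge T_0(\gamma)$. Let $M_T$ be the maximum of $\mathbb E\|m(N)\|^2$ over $T^3-T\le N\le T^3$. Then (11) gives $\mathbb E\|m(N)\|^2\le CTM_{T-1}$ throughout the interval.

For $T\ge2$ we have $T^3-T-(T-1)^3\ge T^2$. Hence (11) also gives
$$
M_T\le CT(1+\nu)^{-T}M_{T-1}.
$$
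The steps before $T_0^3$ are controlled by (6). Thus $M_T\le C'\Theta e^{-c'T^2}$, and (6) gives the bound on $\mathrm{MSE}(N)$. The bound is summable, which implies almost sure convergence. ∎

## V. TIGHTNESS OF THE CONDITION

Section V-A shows that $\gamma^*(p)$ cannot be replaced by a larger number. Section V-B determines how large $\gamma^*(p)$ can be.

### A. Divergence above the threshold

We first find an unstable recursion in two dimensions. We then build a network whose messages follow that recursion up to a small error. Let $\Lambda=\operatorname{diag}(1,-1)$.

*Lemma 4:* Let $c\in\mathbb C\setminus E_\gamma$. There are $\xi,\eta\in\mathbb R^2$ with $\|\xi\|^2=\|\eta\|^2=\gamma$ such that the matrices

$$
V=\xi\xi^T,\quad K=\eta\eta^T,\quad D=I+\Lambda V\Lambda+K,\quad B=(V-K)D^{-1}\Lambda
$$

satisfy $\det(I-cB)=0$.

*Proof:* Write $tc=-a\sin\psi+\mathrm ib\cos\psi$ with $0<t<1$. Choose angles with $\theta_1+\theta_2=\psi$ and $\sin(\theta_1-\theta_2)=t$. Put $\xi=\sqrt\gamma(\cos\theta_1,\sin\theta_1)^T$ and $\eta=\sqrt\gamma(\cos\theta_2,\sin\theta_2)^T$.

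The number $\det(I-cB)\det D$ is the determinant of
$$
D-c\Lambda(V-K)=I+\Lambda\xi\,\xi^T(\Lambda-cI)+(I+c\Lambda)\eta\,\eta^T .
$$
Use $\det(I+YZ)=\det(I+ZY)$ and $(\Lambda-cI)(I+c\Lambda)=(1-c^2)\Lambda$. The determinant, divided by $\gamma^2$, becomes
$$
(a-c\cos2\theta_1)(a+c\cos2\theta_2)-(1-c^2)\cos^2\psi=(tc+a\sin\psi)^2+b^2\cos^2\psi=0 .
$$
The first equality uses $\cos2\theta_2-\cos2\theta_1=2t\sin\psi$ and $\cos2\theta_1\cos2\theta_2=\cos^2\psi-t^2$. ∎

*Theorem 3:* Let $p$ be a law on $\{1,\dots,T\}$, and let $\gamma>\gamma^*(p)$. There are a finite network with SNR at most $\gamma$, and measurements, such that

$$
\limsup_{N\to\infty}\mathrm{MSE}(N)^{1/N}>1 .
$$

*Proof:* Since $\kappa(\gamma,p)>1$, continuity gives $\zeta_0$ with $0<|\zeta_0|<1$ and $c:=\phi(\zeta_0)\notin E_\gamma$. The number $c$ is not real, because $|c|<1$ and $[-1,1]\subset E_\gamma$. Take the matrices of Lemma 4. Fix $R\in(|\zeta_0|,1)$ such that the polynomial $\det(I-\phi(\zeta)B)$ has no zero on $|\zeta|=R$. The constants below do not depend on the integer $d$, which will be large.

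*Step 1: the network.* Take the complete graph on $d+1$ nodes. Let $x_i\in\mathbb R^d$ have coordinates $x_{i,j}$, $j\ne i$, with average $\bar x_i$. Set $H_i=W_i=I$ and
$$
H_{i,j}x_i=O_{i,j}\big[\xi(x_{i,j}-\bar x_i)+\eta\,\bar x_i\big],
$$
where $O_{i,j}=I$ for $i<j$ and $O_{i,j}=\Lambda$ for $i>j$. Then $\sum_jH_{i,j}^TH_{i,j}=\gamma I$, so (2) holds.

Let $\mathbf e=(1,0)^T$, $h_{i,j}=-\mathbf e$ and $h_i=\sum_jH_{i,j}^T\mathbf e$. By (3), $x^*=0$ and $r^*_{i,j}=\mathbf e$.

From now on we multiply each vector with index $(i,j)$ by $O_{i,j}$, and conjugate the matrices accordingly. In these coordinates a message is multiplied by $\Lambda$ when it is read. With $\mathsf J=\mathbf 1\mathbf 1^T/d$, we have
$$
K_i=(I-\mathsf J)\otimes V+\mathsf J\otimes K .
$$
By Lemma 1, $m_{i,j}(N)=m_0:=(1-1/d)(K-V)\mathbf e$ for all pairs and all $N\le0$.

*Step 2: the approximate recursion.* The diagonal blocks of $K_i$ are $V+(K-V)/d$, and the other blocks are $(K-V)/d$. Let the index $-j$ stand for the neighbours other than $j$. For $N\ge1$, the matrix inversion lemma gives
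$$
V_{i,j}(N)=(K_i)_{j,j}-(K_i)_{j,-j}\big(I+V_i'+K_i\big)_{-j,-j}^{-1}(K_i)_{-j,j},
$$
where the inverse is that of the indicated submatrix. Since $\|(K_i)_{j,-j}\|^2\le\gamma^2/d$, we have $V_{i,j}(N)=V+O(1/d)$ for all $N$ and all outcomes.

By (5), $m_i=(V_i-K_i)(I+V_i'+K_i)^{-1}m_i'$. Therefore
$$
m_i(N)=\big(\mathsf J\otimes B+O(1/d)\big)\,y_i(N),\qquad y_{i,k}(N)=m_{k,i}\big(N-\tau_{i,k}(N)\big),
$$
with the error measured in operator norm.

For random vectors indexed by pairs or by nodes, let $|\cdot|^2$ be the expected average of the squared norms of the blocks. Define
$$
(\mathsf Ay)_i=\frac1d\sum_{k\neq i}y_{k,i},\qquad (\mathsf Us)_{i,j}=s_i,\qquad \mathbf B=\mathsf U\mathsf A\otimes B .
$$
Both $\mathsf A$ and $\mathsf U$ have norm at most $1$. Given the past, the $d$ vectors $y_{i,k}(N)$ are independent. So their average has conditional variance at most $d^{-2}$ times the sum of their conditional second moments. It follows that, for $N\ge1$,

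$$
m(N)=\mathbf B\sum_kp_k\,m(N-k)+\epsilon(N),\qquad |\epsilon(N)|^2\le\frac Cd\sum_kp_k|m(N-k)|^2 . \tag{16}
$$

*Step 3: the messages grow.* Write $|m|_R^2=\sum_{N\ge1}R^{2N}|m(N)|^2$, and suppose that this is finite. By (16), $|\epsilon|_R\le Cd^{-1/2}(|m|_R+1)$. The generating functions $\hat m(\zeta)=\sum_{N\ge1}m(N)\zeta^N$ and $\hat\epsilon(\zeta)$ satisfy

$$
\big(I-\phi(\zeta)\mathbf B\big)\hat m(\zeta)=\chi(\zeta)\,\mathbf 1\otimes Bm_0+\hat\epsilon(\zeta),\qquad \chi(\zeta)=\zeta\,\frac{1-\phi(\zeta)}{1-\zeta}. \tag{17}
$$

The matrix $\mathsf A\mathsf U$ is symmetric, with eigenvalues $1$ and $-1/d$. Also,
$$
(I-\phi\mathbf B)^{-1}=I+\phi\,(\mathsf U\otimes I)(I-\phi\,\mathsf A\mathsf U\otimes B)^{-1}(\mathsf A\otimes B).
$$
So this inverse is bounded on $|\zeta|=R$, uniformly for large $d$. Parseval's identity gives $|m|_R\le C(1+|\epsilon|_R)$. For large $d$ it follows that $|\epsilon|_R=O(d^{-1/2})$. By the Cauchy–Schwarz inequality, $|\hat\epsilon(\zeta_0)|=O(d^{-1/2})$.

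Let $w\ne0$ satisfy $w^T(I-cB)=0$. Evaluate (17) at $\zeta_0$, average over all pairs, and multiply by $w^T$. The left side vanishes, so
$$
\chi(\zeta_0)\,c^{-1}\,w^Tm_0=O(d^{-1/2}).
$$
Here $\chi(\zeta_0)\ne0$. The real $2\times2$ matrix $B$ has the non-real eigenvalue $1/c$. Hence $B$ and $K-V$ are invertible, and $w^T$ annihilates no nonzero real vector. Thus $w^T(K-V)\mathbf e\ne0$, which is a contradiction for large $d$. We fix such a $d$, and conclude that $|m|_R=\infty$.

*Step 4: the estimates grow.* Put $n_{i,j}=(I+V_{i,j})^{-1}m_{i,j}$. By (5),
$$
n_{i,j}=(I+V_{i,j})^{-1}V_{i,j}\,n'_{i,j}+(I+V_{i,j})^{-1}\big[I+V_{i,j}(I+V'_{i,j})^{-1}\big]z_{i,j}.
$$
Hence $|n(N)|\le\rho|n'(N)|+2|z(N)|$. Over any finite horizon, $|n'|_R\le|n|_R+C$, because $R<1$. Since $\rho<1$, finiteness of $|z|_R$ would imply finiteness of $|n|_R$, and so of $|m|_R$.

Therefore $|z|_R=\infty$. As $\|z_i\|^2=\gamma\|e_i\|^2$, we obtain $\sum_NR^{2N}\mathrm{MSE}(N)=\infty$. The upper limit in the statement is thus at least $R^{-2}>1$. ∎

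### B. The largest threshold for a given delay bound

We use a theorem of Kanas and Sugawa [19]. Let $\Psi$ be the conformal map of the unit disc onto the interior of an ellipse with foci $\pm1$, normalized by $\Psi(0)=0$ and $\Psi'(0)>0$. Then all Taylor coefficients of $\Psi$ at $0$ are nonnegative.

*Theorem 4:* Let $\gamma\ge2$ and $\sigma=\operatorname{arcosh}(1+1/\gamma)$.

(a) Every finitely supported law with $\gamma^*(p)\ge\gamma$ has mean delay at least $\frac{\sigma^2}{47}e^{\pi^2/(4\sigma)}$.

(b) If $T\ge\frac32e^{\pi^2/(4\sigma)}$, then some law on $\{1,\dots,T\}$ has $\gamma^*(p)\ge\gamma$.

Consequently, as $T\to\infty$,

$$
\sup_{p\text{ on }\{1,\dots,T\}}\gamma^*(p)=\Big(\frac{32}{\pi^4}+o(1)\Big)\ln^2T .
$$

*Proof:* We have $\sigma<1$, $a=\cosh\sigma$ and $b=\sinh\sigma$. A point $\sin s$ lies in the interior of $E_\gamma$ exactly when $|\operatorname{Im}s|<\sigma$. The function $\tanh(\pi s/(4\sigma))$ maps this strip conformally onto the unit disc.

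(a) By the maximum principle, $\phi$ maps the open disc into the interior of $E_\gamma$. There $|\phi|<1$, so $\arcsin\phi$ is analytic, vanishes at $0$ and takes values in the strip. The Schwarz lemma gives
$$
\frac{\pi}{2\sigma}\arcsin\phi(x)\le\ln\frac{1+x}{1-x},\qquad 0<x<1 .
$$
Let $\bar\tau$ be the mean delay, and take $x=1-\sigma^2/\bar\tau$. Bernoulli's inequality gives $\phi(x)\ge1-\sigma^2$, so $\arcsin\phi(x)\ge\pi/2-2\sigma$. Thus
$$
\ln\frac{2\bar\tau}{\sigma^2}\ge\frac{\pi^2}{4\sigma}-\pi .
$$
The claim follows from $2e^\pi<47$.

(b) Let $\Psi(\zeta)=\sum_kc_k\zeta^k$ be the conformal map onto the interior of $E_\gamma$. Then $c_k\ge0$ and $\sum_kc_k=a$. Define $x\in(0,1)$ by $\Psi(x)=(1+a)/2$.

Normalize hyperbolic distance so that the distance from $0$ to $x$ in the disc is $\ln\frac{1+x}{1-x}$. Analytic maps do not increase this distance. Applying the sine to the strip shows that the distance from $0$ to $1$ in the ellipse is at most $\pi^2/(4\sigma)$. The ellipse contains the disc with centre $1$ and radius $a-1$. So the distance from $1$ to $(1+a)/2$ is at most $\ln3$. Therefore
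$$
\frac{1+x}{1-x}\le3e^{\pi^2/(4\sigma)}\le2T\le\coth\frac1{2T},
$$
which means that $x\le e^{-1/T}$.

Consider the Fejér mean
$$
\Psi_T(\zeta)=\sum_{k\le T}\Big(1-\frac k{T+1}\Big)c_k\zeta^k .
$$
On the closed disc its values are averages of values of $\Psi$, so they lie in the convex set $E_\gamma$. Since $\min\{1,k/(T+1)\}\le2(1-e^{-k/T})$,
$$
a-\Psi_T(1)\le2\big(a-\Psi(e^{-1/T})\big)\le2\big(a-\Psi(x)\big)=a-1 .
$$
Hence $\Psi_T(1)\ge1$. So $\phi=\Psi_T/\Psi_T(1)$ is the generating function of a law on $\{1,\dots,T\}$, and it takes values in $E_\gamma$. This gives $\gamma^*(p)\ge\gamma$.

The last claim follows from (a), (b) and $\sigma\sim\sqrt{2/\gamma}$ as $\gamma\to\infty$. ∎

*Remark 2:* Theorem 3 concerns the worst network, and its example has large degree and state dimension. A particular network may converge far above $\gamma^*(p)$. The theorem asserts divergence in mean square, which for $T=1$ is ordinary divergence. We do not claim almost sure divergence for random delays, or optimality of the rate in Theorem 2.

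## VI. CONCLUSION

For independent delays with a finitely supported law, (1) is the exact worst-case SNR threshold for mean-square convergence of Gaussian BP in the pairwise model of [5]. The synchronous threshold $1+\sqrt2$ is the smallest possible one. Delays of at most $T$ steps can raise it to $(32/\pi^4+o(1))\ln^2T$ and no further, and growing harmonic delays leave only the regularity condition. We leave open the boundary case $\gamma=\gamma^*(p)$, and delays that are correlated in time, such as those produced by holding the last received packet.
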